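# A Phase Diagram for Mutual Information Estimation with a Fixed Copula and Large Unstructured Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent benchmarks for mutual information (MI) estimation separate two sources of difficulty, the copula and the marginals, but do not quantify how they combine. We do so when a fixed copula of finite MI is hidden behind unstructured alphabets of sizes $m\le n$ and $N$ pairs are observed, with $m,n,N\to\infty$.

Suppose first that the marginal law on the larger alphabet is known. For $N\ll\sqrt{mn}$, nothing can be learned in the worst case over encodings. Above this threshold, and for $n^{1-1/k}\ll N=O(n^{1-1/(k+1)})$, what can be learned is exactly the joint law of $k$ conditionally independent copies of the first label given the second, up to relabelling. This gives the limiting minimax error on every compact family of copulas. It also gives, for every copula, the amount of MI that can be certified, which is a variant of Wyner's common information. Gaussian copulas and same-class pairing are fully certifiable at $k=2$. General finite-class pairings with $s\ge2$ classes on the larger side need $\Theta(\sqrt{mn}+n^{1-1/(2s-1)})$ samples at small fixed accuracy.

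If both marginals are unknown, one estimator is consistent for every copula when $N\gg m^{1/3}n^{2/3}+n/\log n$. This order is necessary already for binary erasure copulas. It is also the sample complexity, at small fixed accuracy, for tables of nonnegative rank at most any fixed $r\ge2$.

## I. Introduction

The MI of a pair $(X,Y)$ depends only on its copula, which is what remains of the joint law when $X$ and $Y$ may be re-encoded separately. The cost of estimating MI has no such invariance. One bit shared by two coins is easy to measure, and the same bit hidden in two large datasets is not. This paper determines that cost when the copula is fixed and the marginals live on large alphabets with no usable geometry.

### A. Background and Motivation

Foresti et al. [1] organize MI benchmarks around this distinction. Their *marginals-first* tests, which extend same-class pairing [2], draw labels $(\xi,\eta)$ from a known copula and replace each label by a data point that carries it. They attribute the difficulty of estimation to the copula and to the marginals, and find the correlated normal distribution to be the easiest in their scaling experiments.

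This raises three questions. How do the two sources of difficulty combine? Which copulas are hard for every estimator? Are the standard benchmark copulas among them? Worst-case bounds over all joint laws cannot answer these questions, because they let the copula become more complex as the alphabets grow.

### B. Our Contributions

Throughout, $X$ takes $m$ values, $Y$ takes $n\ge m$ values, and the copula is fixed. Lower bounds hold in the worst case over encodings of the labels.

**A phase diagram for all copulas.** When the law of $Y$ is known, we identify what $N$ samples reveal in every asymptotic regime except $N\asymp\sqrt{mn}$ (Theorem 1). This yields the exact limiting minimax error on every compact family (Theorem 2).

**An optimal certificate.** In the same regimes, one lower confidence bound is asymptotically optimal for all copulas at once, and we compute the value it guarantees (Theorem 3).

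**A hierarchy of benchmarks.** Gaussian copulas and same-class pairing lie at the lowest nontrivial level of an infinite hierarchy. We give explicit copulas at arbitrarily high levels (Propositions 4 and 5).

**The cost of unknown marginals.** Without knowledge of either marginal, the threshold for consistency on all copulas is $m^{1/3}n^{2/3}+n/\log n$ (Theorem 6). This settles the order of the sample complexity of MI, at small fixed accuracy, for tables of bounded nonnegative rank (Corollary 7).

> **Main Takeaway.** When the larger marginal is known, the alphabets impose a threshold $\sqrt{mn}$ and the copula family imposes a second threshold $n^{1-1/k}$. Gaussian and same-class benchmarks have $k=2$, so they never test the second one.

Section II reviews earlier work and Section III defines the model. Section IV states the results and Section V discusses them. All proofs are in the Appendix.

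## II. Background

### A. Theory

**Mutual information.** Let $C$ be the law of a pair $(\xi,\eta)$ on Polish spaces, with marginals $\mu,\nu$ and finite MI. It has a density $c=dC/d(\mu\otimes\nu)$, and
$$I(C)=\mathbb E_{\mu\otimes\nu}[c\log c-c+1].$$
We write $\pi_v=c(\cdot,v)\mu$ for the posterior law of $\xi$ given $\eta=v$. The norm $\|\cdot\|$ is the $L^1$ norm of a function or signed measure, and $h$ is the binary entropy function. Logarithms are natural.

**Copulas.** We compare two laws by the $L^1$ pseudometric of graph limit theory [3]:
$$\delta(C,C')=\inf_{\alpha,\alpha'}\iint|c(u,v)-c'(u',v')|\,d\alpha(u,u')\,d\alpha'(v,v').$$
Here $\alpha$ couples the first marginals and $\alpha'$ the second. Applying invertible maps or invertible Markov kernels to the two coordinates moves a law by distance zero.

A *copula* is a law of finite MI, considered up to distance zero. Every copula has a representative on $[0,1]^2$ with uniform marginals. By Fatou's lemma, $I$ is lower semicontinuous for $\delta$.

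### B. Mutual Information Estimators

**Large alphabets.** Entropy on $S$ symbols can be estimated to fixed accuracy from $\Theta(S/\log S)$ samples [4]–[6]. Hence $O(mn/\log(mn))$ samples suffice for the MI of an arbitrary table, and this is sharp for $m=n$. We use the following high-confidence version.

**Fact** (Acharya et al. [7]). *For each $\varepsilon>0$ there is $K$ such that, for large $S$, the entropy of any law on $S$ symbols can be estimated to within $\varepsilon$ from $M=\lceil KS/\log S\rceil$ samples, with failure probability at most $e^{-\sqrt M}$.*

**Limits on estimation.** McAllester and Stratos [8] show that distribution-free lower confidence bounds on MI are $O(\log N)$. This does not restrict a fixed copula as $N\to\infty$. For a binary target and a sparse categorical feature, Hernández [9] brackets MI by intervals derived from moments. That is the closest antecedent of our binary examples.

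### C. Existing Results on Hidden Structure

Huang et al. [10] recover structured low-rank $n\times n$ tables from $\Theta(n)$ samples. Order $\sqrt{mn}$ observations suffice to detect structure on the smaller side of a bipartite block model [11], [12]. Testing independence with unknown marginals takes order $m^{1/3}n^{2/3}$ samples [13]. These works concern recovery and testing, and do not determine when MI can be estimated.

Our proofs build on several known ideas:

- The scale $n^{1-1/k}$ is that of $k$-fold collisions [14], [15].
- Mixtures of $s$ components are identified by groups of $2s-1$ observations [16], [17].
- Our quantizer is a sampled form of weak regularity [18], with the entropy increment of [19].
- The lower bounds for unknown marginals adapt the heavy and light symbols of [13] and the moment matching of [4], [6].

## III. Proposed Framework

The integers $m\le n$ and $N$ are sequences tending to infinity, and we suppress their index. We write $a\ll b$ for $a/b\to0$. "With high probability" means with probability tending to one.

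### A. Realizations

A sequence of laws $P$ on $[m]\times[n]$ *realizes* a copula $C$ if $\delta(P,C)\to0$ and $I(P)\to I(C)$. There are two basic examples.

- *Marginals first.* Draw finitely valued labels $(\xi,\eta)\sim C$. Replace each label by a random symbol, using arbitrary kernels with disjoint supports. Then $\delta(P,C)=0$.
- *Copula first.* Represent $C$ on $[0,1]^2$, cut the axes into $m$ and $n$ equal cells, and permute the cells arbitrarily.

By the second example every copula has a realization, so statements about all realizations also apply along subsequences.

An estimator is a possibly randomized function of $N$ independent draws from $P$, and may depend on $m,n,N$. In the *known-marginal* setting it also receives the law of $Y$. This covers a dataset whose items are equally likely. The estimator never receives the labels or the law of $X$.

### B. Replicas

Draw $\eta$, and then draw $\xi_1,\dots,\xi_k$ independently from $\pi_\eta$. Their joint law $C^{(k)}$ is the *$k$-th replica law*. Its density with respect to $\mu^{\otimes k}$ is
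$$c^{(k)}(u_1,\dots,u_k)=\int\prod_{i=1}^kc(u_i,v)\,d\nu(v).$$
We compare replica laws up to relabelling by
$$\delta_k(C,C')=\inf_\alpha\int|c^{(k)}-c'^{(k)}|\,d\alpha^{\otimes k}.$$
This pseudometric is nondecreasing in $k$, and $\delta_1=0$.

The *$k$-th replica information* is the least MI that can explain $C^{(k)}$:
$$I_k(C)=\min\big\{I(\xi_1;W):\ (\xi_1,\dots,\xi_k)\sim C^{(k)}\text{ are i.i.d. given }W\big\}.$$
Lemma 8 shows that the minimum exists and that $0=I_1\le I_2\le\cdots\uparrow I$. We set $I_\infty=I$.

The quantity $2I_2-I(\xi_1;\xi_2)$ is Wyner's common information [20] of two replicas, with the added constraint that their conditional laws coincide.

### C. Phases

| Phase | Sample size |
|---|---|
| $1$ | $N\ll\sqrt{mn}$ |
| $k$, for $2\le k<\infty$ | $N\gg\sqrt{mn}+n^{1-1/k}$ and $N=O(n^{1-1/(k+1)})$ |
| $\infty$ | $N\gg\sqrt{mn}+n^{1-1/j}$ for every $j$ |

Every sequence $(m,n,N)$ has a subsequence that lies in one phase or satisfies $N\asymp\sqrt{mn}$.

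## IV. Results

### A. Known Marginal

**Phase $k$ reveals exactly $k$ replicas.** A test *separates* $C$ from $C'$ if its error probability tends to zero on every realization of either copula.

**Theorem 1.** *In the known-marginal setting, let $1\le k<\infty$.*

*(a) If $N\gg\sqrt{mn}+n^{1-1/k}$, there is an estimator $\hat C$ such that $\delta_k(\hat C,C)\to0$ in probability on every realization of every copula $C$.*

*(b) If $N=O(n^{1-1/(k+1)})$ and $\delta_k(C,C')=0$, no test separates $C$ from $C'$.*

*(c) If $N\ll\sqrt{mn}$, no test separates any two copulas.*

*Parts (b) and (c) hold even if $Y$ is required to be uniform.*

**The minimax error is a staircase.** Call a family $\mathcal K$ of copulas *compact* if it is compact for $\delta(C,C')+|I(C)-I(C')|$. An estimator *has error $\Delta$ on $\mathcal K$* if
$$\Pr\big(|\hat I-I(C)|>\Delta+\varepsilon\big)\to0$$
for every $\varepsilon>0$ and every realization of every $C\in\mathcal K$. Define
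$$\Delta_k(\mathcal K)=\tfrac12\max\{I(C)-I(C'):\ C,C'\in\mathcal K,\ \delta_k(C,C')=0\}.$$
The *order* of $\mathcal K$ is the least $k$ with $\Delta_k(\mathcal K)=0$.

**Theorem 2.** *In the known-marginal setting, let $\mathcal K$ be compact. The smallest achievable error on $\mathcal K$ is $\Delta_k(\mathcal K)$ in phase $k<\infty$, and zero in phase $\infty$.*

*If $\mathcal K$ has finite order $\kappa\ge2$, then error zero is achievable when $N\gg\sqrt{mn}+n^{1-1/\kappa}$, and is not achievable when $N\ll\sqrt{mn}+n^{1-1/\kappa}$.*

**One certificate is optimal for every copula.** A *certificate* is an estimator with $\sup_P\Pr(\hat I>I(P))\to0$. The supremum runs over all laws on $[m]\times[n]$, so a certificate makes no assumption on the dependence.

**Theorem 3.** *In the known-marginal setting and in phase $k\le\infty$, there is a certificate such that*
$$\Pr\big(\hat I\ge I_k(C)-\varepsilon\big)\to1$$
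*for every $\varepsilon>0$ and every realization of every copula $C$. For no $C$ and no $\varepsilon>0$ does any certificate satisfy $\Pr(\hat I\ge I_k(C)+\varepsilon)\to1$ on all realizations of $C$.*

**The hierarchy is infinite, and standard benchmarks lie at its bottom.**

**Proposition 4.**

*(a) If $(\xi,\eta)$ are jointly Gaussian vectors with finite MI, then $I_2=I$.*

*(b) If $I(C)=H(G)$ for a discrete $G$ that is both a function of $\xi$ and a function of $\eta$, then $I_2=I$.*

*(c) If $\xi$ is binary and $\Pr(\xi=1\mid\eta)$ takes exactly $s\ge2$ values, all in $(0,\frac12)$, then $I_{2s-2}<I_{2s-1}=I$.*

*(d) If $\xi$ is binary and the law of $\Pr(\xi=1\mid\eta)$ has infinite support, then $I_k<I$ for every finite $k$.*

Part (a) is the familiar optimality of a Gaussian auxiliary variable in Wyner's problem [21]. Part (c) rests on the extremal property of Gaussian quadrature [22].

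**Proposition 5.** *Let $r,s\ge2$. The following families are compact.*

*(a) The copulas in which $\xi$ takes at most $r$ values and $\eta$ at most $s$ values. This family has order $2s-1$.*

*(b) The subfamily in which $\eta$ is uniform on $s$ values. It has order $s$.*

*(c) All copulas with binary $\xi$. Here $\Delta_k$ is the error of best uniform approximation of $h$ on $[0,1]$ by polynomials of degree at most $k$, so the order is infinite.*

### B. Unknown Marginals

**A one-parameter family is as hard as all copulas together.** In the *erasure copula* $\mathsf E_p$, the label $\xi$ is a fair bit, and $\eta$ equals $\xi$ with probability $p$ and is erased otherwise. Its MI is $p\log2$.

**Theorem 6.** *Suppose that neither marginal is known, and let $N_*=m^{1/3}n^{2/3}+n/\log n$.*

*(a) If $N\gg N_*$, there is a certificate that converges in probability to $I(C)$ on every realization of every copula $C$.*

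*(b) If $N\ll N_*$, no estimator has error zero on $\{\mathsf E_p:0\le p\le1\}$.*

**Uniform sample complexity.** The *sample complexity* of a class of tables is the least $N$ for which some estimator is within $\varepsilon$ of $I(P)$, with probability at least $2/3$, for every $P$ in the class.

**Corollary 7.** *Fix $r,s\ge2$. The following hold for all $2\le m\le n$, with constants depending only on $r,s,\varepsilon$.*

*(a) Consider the tables whose pointwise MI depends on $x$ only through one of $r$ hidden classes and on $y$ only through one of $s$ hidden classes. If the law of $Y$ is known and $\varepsilon\le\varepsilon_0(s)$, the sample complexity is*
$$\Theta\big(\sqrt{mn}+n^{1-1/(2s-1)}\big).$$

*(b) Consider the tables of nonnegative rank at most $r$, that is, mixtures of $r$ product laws. If the marginals are unknown and $\varepsilon\le0.01$, the sample complexity is*
$$\Theta\big(m^{1/3}n^{2/3}+n/\log n\big).$$

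Part (b) covers class pairing with overlapping class supports, so it needs no perfect-classification assumption.

## V. Discussion

### A. Fundamental Problems

**MI can be measured without decoding both labels.** In every finite phase $N\ll n$, so almost no value of $Y$ is ever observed. The estimator uses the few values that repeat. Their pairs reveal the labels of $X$, and their $k$-tuples reveal $C^{(k)}$.

**The size of the MI does not determine the difficulty.**

> **Example.** Let $m\asymp\log n$ and let the law of $Y$ be known. Any fixed Gaussian copula, however large its MI, is fully certifiable once $N\gg\sqrt{n\log n}$. Now let $\xi$ be a fair bit and $\eta$ that bit plus Gaussian noise. This copula carries less than one bit. By Proposition 4(d), it is not fully certifiable from $n^a$ samples for any $a<1$.

**Knowing one marginal can change the exponent.** The erasure family has order two, because $\|c^{(2)}-1\|=p$. Its threshold is $\sqrt{mn}$ when the law of $Y$ is known, and at least $n/\log n$ when it is not.

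### B. Practical Observations

**Harder copulas are easy to add.** Proposition 4(a) covers the correlated normal, correlated uniform and flow-based tests of [1]. Proposition 4(b) covers its same-class, rare event and uniformly quantized tests. Parts (c) and (d) supply copulas at higher levels whose MI is a finite sum or a one-dimensional integral.

**Only unbalanced marginals expose the hierarchy.** If $m=n^{1-o(1)}$, phases $2,3,\dots$ are empty and every copula is estimable once $N\gg\sqrt{mn}$. Pairing a dataset with itself therefore cannot distinguish the levels in this model.

**Limitations.** The symbols have no geometry. For continuous data they represent cells beyond which an estimator cannot generalize, so the results do not predict the behavior of a particular network on images. The copula is fixed, and we do not track constants as its MI grows. We make no claim about running time.

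## VI. Conclusion

For a fixed copula on large unstructured alphabets, the two sources of difficulty proposed in [1] can be separated exactly. When the larger marginal is known, the alphabet sizes decide how many replicas a sample reveals, and the copula decides how much MI those replicas certify. When neither marginal is known, the threshold for the worst copula is $m^{1/3}n^{2/3}+n/\log n$. The window $N\asymp\sqrt{mn}$ and a copula-by-copula theory for unknown marginals remain open.

## Appendix

### A. Technical details for replicas

**Lemma 8.**

*(a) $\delta_k\le k\delta$.*

*(b) If $C$ and $C'$ have the same first space and $\alpha'$ couples their second marginals, then*
$$\delta(C,C')\le3\int\|\pi_v-\pi'_{v'}\|\,d\alpha',\qquad\delta_k(C,C')\le(2k+1)\|C^{(k)}-C'^{(k)}\|.$$

*(c) If $\delta_k(C,C')=0$, the two copulas have representatives with the same first space, unchanged second variables and $C^{(k)}=C'^{(k)}$. The first variable can be taken uniform on $[0,1]$, or finitely valued if both original ones are.*

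*(d) The minimum defining $I_k$ is attained, and $I_k\uparrow I$. If $\delta_k(C_t,C)\to0$, then $\liminf I(C_t)\ge I_k(C)$.*

*Proof.* (a) Replace the factors of $\prod_ic(u_i,v)$ one at a time. The other factors integrate to one.

(b) Let $\alpha$ be a maximal coupling of $\mu$ and $\mu'$. Under the probability measure $c(u,v)\,d\alpha\,d\alpha'$, we have $u\ne u'$ with probability $\|\mu-\mu'\|/2$. Overwriting $u'$ by $u$ therefore changes this measure by at most $\|\mu-\mu'\|$. The same holds for $c'$, with $u$ overwritten by $u'$. The two resulting measures are at distance $\int\|\pi_v-\pi'_{v'}\|\,d\alpha'$, which is at least $\|\mu-\mu'\|$. This proves the first bound. Doing the same in each of $k$ coordinates proves the second.

(c) The set of couplings is weakly compact. Approximating $c^{(k)}$ and $c'^{(k)}$ in $L^1$ by bounded continuous functions shows that the integral defining $\delta_k$ is continuous in $\alpha$. So some $\alpha$ makes it zero. Use $(u,u')\sim\alpha$ as the first variable of both laws. To make it uniform, write $\alpha$ as an image of Lebesgue measure and pull both densities back.

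(d) Encode $W$ by the law $\Lambda$ of the posterior of $\xi_1$ given $W$. The constraint is $\int\pi^{\otimes k}d\Lambda=C^{(k)}$ and the objective is $\int\mathrm{KL}(\pi\|\mu)\,d\Lambda$. The laws $\Lambda$ with barycenter $\mu$ form a weakly compact set. On it the constraint map is continuous and the objective is lower semicontinuous, so the minimum exists.

Clearly $I_k\le I_{k+1}\le I$. A limit point of minimizers as $k\to\infty$ has all the replica laws of $C$. By uniqueness in de Finetti's theorem it is the law of $\pi_\eta$, so $I\le\lim I_k$.

For the last claim, pass the first variable of $C_t$ through the kernel of a nearly optimal coupling for $\delta_k$. The new pair has first marginal $\mu$, has MI at most $I(C_t)$, and has $k$-th replica law tending to $C^{(k)}$. Any limit point of its posterior laws is feasible for $I_k(C)$, and lower semicontinuity finishes the proof. ∎

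### B. Technical details for the quantizer

Let $P$ be a law on $[m]\times[n]$ with marginals $\mu,\nu$. For a map $f$ on $[m]$, let $P_f$ be the law of $(f(X),Y)$. For $S\subseteq[m]$, put
$$g_S(x)=\mathbf 1_S(x)-\Pr\big(X\in S\mid f(X)=f(x)\big),\qquad e(f)=\max_S\mathbb E\big|\mathbb E[g_S(X)\mid Y]\big|.$$

**Lemma 9.** *Let $0\le w\le\nu$ and $B(g)=\sum_yw(y)\,\mathbb E[g(X)\mid Y=y]^2$. Suppose that $|\hat B(g)-B(g)|\le\beta$ for all $g\in[-1,1]^m$, and that a law $\hat\mu$ satisfies $\|\hat\mu-\mu\|\le\beta$. From $\hat B,\hat\mu,\beta$ one can construct a map $f$ with at most $2^{I(P)/(2\beta)}$ values such that $B(g_S)\le7\beta$ for all $S$.*

*Proof.* Define $\hat g_S$ like $g_S$, with $\hat\mu$ in place of $\mu$ and $0/0=0$. On each class $A$ of $f$, the difference $\hat g_S-g_S$ is constant, and
$$\sum_{x\in A}\mu(x)(\hat g_S-g_S)(x)=\sum_{x\in A}(\mu-\hat\mu)(x)\,\hat g_S(x).$$
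Hence $\mathbb E|\hat g_S-g_S|\le\beta$, and so $|\hat B(\hat g_S)-B(g_S)|\le3\beta$.

Start with a constant $f$. While some $S$ splits a class of $f$ and has $\hat B(\hat g_S)>4\beta$, replace $f$ by $(f,\mathbf 1_S)$. At termination $B(g_S)\le7\beta$ for all $S$. By the inequalities of Pinsker and Jensen, each step increases $I(f(X);Y)$ by
$$I\big(\mathbf 1_S(X);Y\mid f(X)\big)\ge2\,\mathbb E\big[\mathbb E[g_S\mid f(X),Y]^2\big]\ge2B(g_S)>2\beta.$$
So there are at most $I(P)/(2\beta)$ steps. ∎

**Lemma 10.** *If $P$ realizes $C$ and $e(f)\to0$, then $P_f$ realizes $C$. The same holds with convergence in probability.*

*Proof.* Let $p=dP/d(\mu\otimes\nu)$, and let $\Pi$ be conditional expectation in $x$ given $f(x)$. Then $\delta(P_f,P)\le\|p-\Pi p\|$.

Fix $\tau>0$. Approximate $c$ within $\tau$ by a function $c^\circ(u,\chi(v))$, where $\chi$ takes finitely many values, say $s$. Eventually there are couplings under which $\|p-c^\circ\|\le2\tau$. Let $\Pi'$ be conditional expectation in the coupled variable $(y,v)$ given $\chi(v)$. It fixes $c^\circ$, so $\|p-\Pi'p\|\le4\tau$.

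Put $\phi_b(y)=\Pr(\chi=b\mid y)$. The $L^1$ norm of a mean-zero function of $x$ is twice its largest integral over a set. Therefore
$$\|(1-\Pi)\Pi'p\|=\sum_{b=1}^s2\max_S\mathbb E_P[g_S(X)\phi_b(Y)]\le2s\,e(f).$$
Thus $\delta(P_f,P)\le8\tau+2s\,e(f)$, and $\tau$ was arbitrary. Finally, $I(P_f)\le I(P)$ and lower semicontinuity give $I(P_f)\to I(C)$. ∎

### C. Upper bounds with a known marginal

For $k=1$, let $\hat C$ be a product law. Now fix $k\ge2$ and assume only that $N\gg\sqrt{mn}+n^{1-1/k}$.

**Step 1: making $Y$ uniform.** Let $n'=\max(N,\lceil\omega n\rceil)$, with $\omega\to\infty$ so slowly that the assumption also holds for $n'$. Partition $[0,1]$ into intervals of lengths $\nu(y)$. Replace each observed $Y$ by a uniform point $V$ of its interval, and then by $Y'=\lceil n'V\rceil$.

The variable $Y'$ is uniform, and $I(X;Y')\le I(P)$. The posteriors of $X$ given $V$ and given $Y'$ agree outside at most $n$ cells. By Lemma 8(b), the new law is within $6n/n'$ of $P$, so it realizes the same copula. We may thus assume that $Y$ is uniform and $N\le n$. With $\ell_j=N^j/n^{j-1}$, we have $\ell_2\gg m$ and $\ell_k\to\infty$.

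**Step 2: extracting replicas.** Split the sample into halves. In a given half, let $L_j$ be the number of symbols $y$ seen at least $j$ times. For each of them, keep the first $j$ accompanying values of $X$.

The law of $L_j$ does not depend on $P$. Its mean is at least a constant times $\ell_j$. Its variance is at most its mean, because multinomial counts are negatively associated. So for $j\in\{2,k\}$, $L_j$ is at least a constant times $\ell_j$ with high probability.

Given $L_j$, the retained symbols form a uniform random subset of $[n]$. Given that subset, the tuples are independent. Let $F:[m]^j\to[-1,1]$, and let $\bar F$ be its average over the tuples. Maclaurin's inequality bounds the moment generating function of $\bar F$ by the one for $L_j$ independent draws from $P^{(j)}$. Hoeffding's bound follows:
$$\Pr\big(\bar F-\mathbb E_{P^{(j)}}F>z\mid L_j\big)\le e^{-L_jz^2/2}.\tag{1}$$

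**Step 3: the quantizer.** In the first half, let $\hat B(g)$ be the average of $g(X_1)g(X_2)$ over the retained pairs, and let $\hat\mu$ be the empirical law of $X$. Take $w=\nu$ and
$$\beta=(m/\ell_2)^{1/4}+(\log\ell_k)^{-1/2}.$$
The error of the associated bilinear form is largest at a pair of sign vectors. There are $4^m$ such pairs and $\ell_2\beta^2\gg m$. Also $\mathbb E\|\hat\mu-\mu\|=O(\sqrt{m/N})=o(\beta)$. By (1), the hypotheses of Lemma 9 hold with high probability.

On a realization of $C$, the resulting map $f$ has $r=\exp(O(\sqrt{\log\ell_k}))$ values and $e(f)\le\sqrt{7\beta}$. By Lemma 10, $\delta(P_f,C)\to0$ in probability.

**Step 4: the estimator.** Let $\hat Q$ be the empirical law of $(f(X_1),\dots,f(X_k))$ over the retained $k$-tuples of the second half. Put
$$\zeta=\sqrt{2r^k/L_k}+L_k^{-1/4}.$$
Applying (1) to the $2^{r^k}$ sign functions gives, for every $P$,
$$\Pr\big(\|\hat Q-P_f^{(k)}\|>\zeta\mid f,L_k\big)\le e^{-\sqrt{L_k}/2}.$$

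Let $\hat C$ have least MI among the laws with first space $[r]$ and $\|\hat C^{(k)}-\hat Q\|\le\zeta$. A minimizer exists by compactness of the set of posterior laws. If $L_k=0$ or no law is feasible, take a product law.

The law $P_f$ is feasible with probability tending to one, uniformly in $P$. On that event,
$$I(\hat C)\le I(P_f)\le I(P),\qquad\delta_k(\hat C,P_f)\le2(2k+1)\zeta.$$
On a realization, $\zeta\to0$ in probability. With Lemma 8(a), this proves **Theorem 1(a)**.

**Achievability in Theorem 3.** The estimator $I(\hat C)$ is a certificate, and Lemma 8(d) gives the required lower bound.

In phase $\infty$, take the maximum of these certificates over $k\le J$. Let $J\to\infty$ so slowly that the sum of their uniform failure probabilities tends to zero. The maximum is a certificate, and it is consistent because $I_k\uparrow I$.

**Achievability in Theorem 2.** Phase $\infty$ has just been treated. For finite $k$, identify members of $\mathcal K$ at $\delta_k$-distance zero. This gives a compact metric space. The largest MI $I^+$ in a class is upper semicontinuous on it, and the smallest MI $I^-$ is lower semicontinuous.

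Since $I^+-\Delta_k\le I^-+\Delta_k$, the insertion theorem for semicontinuous functions [23] gives a continuous $\Phi$ between these two functions. Evaluate $\Phi$ at a class nearest to $\hat C$. The output converges in probability to $\Phi(C)$, which is within $\Delta_k$ of $I(C)$. ∎

### D. Lower bounds with a known marginal

We use random laws $P$ that realize $C$ in probability. A test whose error vanishes on all realizations also has vanishing average error on these. Otherwise we could select a deterministic realization on which it fails.

**Construction.** Represent $C$ with $\xi$ uniform on $[0,1]$. Take $r\le m$, put $m'=r\lfloor m/r\rfloor$, and let $\sigma:[m']\to[r]$ have classes of equal size. Draw $\eta_1,\dots,\eta_n$ independently from the law of $\eta$. Under $P$, the symbol $Y$ is uniform. Given $Y=y$, draw $\xi\sim\pi_{\eta_y}$ and let $X$ be uniform on $\sigma^{-1}(\lceil r\xi\rceil)$.

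If $r\to\infty$, this realizes $C$ in probability. Indeed, the empirical law of the densities $c(\cdot,\eta_y)$ converges in Wasserstein distance on a bounded subset of the separable space $L^1$. Averaging over $r$ cells is a contraction that converges strongly to the identity. So Lemma 8(b) gives $\delta(P,C)\to0$. Moreover,
$$I(P)\le\frac1n\sum_y\mathrm{KL}(\pi_{\eta_y}\|\mu)\to I(C),$$
and lower semicontinuity gives the reverse inequality.

Call the values of $X$ observed with one symbol $y$ a *group*. Condition on $\sigma$ and on the observed values of $Y$, and average over the $\eta_y$. The groups are then independent, and the law of a group of size $j$ depends on $C$ only through $C^{(j)}$.

**Proof of Theorem 1(b).** By Lemma 8(c), assume $C^{(k)}=C'^{(k)}$. Use the construction with $r=m$ and $\sigma$ the identity. Let $\mathcal E$ be the event that no group has more than $k$ members. The two sample laws coincide on $\mathcal E$, so the two errors of any test sum to at least $\Pr(\mathcal E)$.

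In a sample of Poisson size with mean $2N$, each symbol independently occurs more than $k$ times with probability at most $(2N/n)^{k+1}=O(1/n)$. That sample has at least $N$ points with high probability. Hence $\liminf\Pr(\mathcal E)>0$. If $N\ll n^{1-1/(k+1)}$, then $\Pr(\mathcal E)\to1$. ∎

**Lemma 11.** *Fix $r$, and choose $\sigma$ uniformly among maps with classes of equal size. Let $\theta$ be a random probability vector on $[r]$ with uniform mean. Given $\sigma$, generate independent groups of sizes $j_1,j_2,\dots$ as follows. With probability $q_i$, group $i$ draws a fresh $\theta$ and is i.i.d. from $x\mapsto r\theta(\sigma(x))/m'$. Otherwise it is i.i.d. uniform on $[m']$. If*
$$T=\sum_{i:\,j_i\ge2}q_i^2(1+r)^{j_i}=o(m),$$
*then the data are at total variation distance $o(1)$ from i.i.d. uniform data.*

*Proof.* Let $\sigma'$ be an independent copy of $\sigma$. Let $O_{ab}$ be the fraction of $x$ with $\sigma(x)=a$ and $\sigma'(x)=b$, and put $z=\max_{a,b}|r^2O_{ab}-1|\le r$. For independent $\theta,\theta'$, the variable
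$$Z=\sum_{a,b}(r^2O_{ab}-1)\,\theta(a)\theta'(b)$$
has mean zero given $\sigma,\sigma'$, and $|Z|\le z$.

Under the uniform law, the likelihood ratios of group $i$ for $\sigma$ and $\sigma'$ have inner product
$$1+q_i^2\big(\mathbb E_{\theta,\theta'}(1+Z)^{j_i}-1\big).$$
This equals one if $j_i\le1$, and is at most $1+q_i^2z^2(1+r)^{j_i}$ otherwise. So the $\chi^2$-divergence is at most $\mathbb Ee^{Tz^2}-1$.

Hoeffding's inequality for hypergeometric variables gives $\Pr(z>t)\le2r^2e^{-2m't^2/r^3}$. Since $T=o(m)$, the divergence tends to zero. ∎

**Proof of Theorem 1(c).** Use the construction with fixed $r$ and random $\sigma$. Given the observed values of $Y$, Lemma 11 applies with all $q_i=1$, because
$$\mathbb ET\le n\sum_{j\ge2}\frac{((1+r)N/n)^j}{j!}=O(N^2/n)=o(m).$$
For both copulas, the sample law is therefore within $o(1)$ of that of uniform draws from $[m']\times[n]$. This remains true if $r\to\infty$ slowly enough. ∎

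**Converses in Theorems 2 and 3.** Take $C,C'$ attaining $\Delta_k$. An estimator with smaller error would separate them, by comparison with the midpoint of their MI values. This contradicts Theorem 1(b) or (c).

If $N\ll\sqrt{mn}+n^{1-1/\kappa}$, then along a subsequence either part (c) applies or part (b) applies with $k=\kappa-1$. Both exclude error zero.

For Theorem 3 with $k<\infty$, let $C'$ be the law of $(\xi_1,W)$ for a minimizing $W$. Then $\delta_k(C,C')=0$ and $I(C')=I_k(C)$. The event $\{\hat I\ge I_k(C)+\varepsilon\}$ has vanishing probability on realizations of $C'$. If it had high probability on all realizations of $C$, it would separate them. For $k=\infty$, the claim follows from the definition of a certificate. ∎

### E. Technical details for the examples

**Proof of Proposition 4.** (a) We may assume that $\xi$ is nondegenerate. Put $\Sigma=\operatorname{Cov}(\xi\mid\eta)$. For any feasible $W$,
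$$\mathbb E\operatorname{Cov}(\xi_1\mid W)=\tfrac12\mathbb E(\xi_1-\xi_2)(\xi_1-\xi_2)^\top=\Sigma.$$
So the conditional differential entropy of $\xi_1$ given $W$ is at most $\frac12\log\det(2\pi e\Sigma)$, which is that of $\xi$ given $\eta$.

(b) The two replicas have the same value of $G$ and are independent given $W$. So $G$ is a function of $W$, and $I(\xi_1;W)\ge H(G)$.

For the remaining parts, let $\Lambda$ be the law of $\theta=\Pr(\xi=1\mid\eta)$. Then $I=h(\mathbb E\theta)-\int h\,d\Lambda$, and fixing $C^{(k)}$ means fixing the first $k$ moments of $\Lambda$. For $j\ge2$,
$$h^{(j)}(\theta)=-(j-2)!\,\big[(-1)^j\theta^{1-j}+(1-\theta)^{1-j}\big].$$
This is negative on $(0,1)$ for even $j$, and nonzero on $(0,\frac12)$ for all $j\ge2$.

(c) Let $R$ be the polynomial of degree at most $2s-1$ that matches $h$ and $h'$ at the $s$ atoms. The Hermite remainder formula and $h^{(2s)}<0$ give $h\le R$ on $[0,1]$. If $\Lambda'$ shares the first $2s-1$ moments of $\Lambda$, then
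$$\int h\,d\Lambda'\le\int R\,d\Lambda'=\int h\,d\Lambda.$$
Hence $I_{2s-1}=I$.

The map from $s$ weights and $s$ atoms to the moments of orders $0,\dots,2s-1$ has an invertible Jacobian, of confluent Vandermonde type. So there is a curve $\Lambda_t$ of $s$-atom laws through $\Lambda$ along which only the last of these moments moves, at unit speed.

Since $h-R$ has double zeros at the atoms, the derivative of $\int h\,d\Lambda_t$ at zero is the coefficient of $\theta^{2s-1}$ in $R$. That coefficient equals $h^{(2s-1)}(\theta_*)/(2s-1)!$ for some $\theta_*\in(0,\frac12)$, so it is nonzero. Hence $I_{2s-2}<I$.

(d) Let $\psi$ be $h$ minus its $L^2(\Lambda)$ projection on polynomials of degree at most $k$. It is bounded. It has finitely many zeros by Rolle's theorem, so $\int\psi^2d\Lambda>0$. For small $t>0$, the law $(1+t\psi)\Lambda$ has the same first $k$ moments and a larger integral of $h$. ∎

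**Proof of Proposition 5.** Each family is described by a weakly compact set of posterior laws on a finite-dimensional simplex. The copula depends continuously on the posterior law by Lemma 8(b), and so does the MI. This gives compactness.

(a) By Lemma 8(c), two members with $\delta_k=0$ have posterior laws on a common simplex with equal moments up to order $k$. Together they have at most $2s$ atoms. Any one atom can be isolated by a product of at most $2s-1$ affine functions. So the two laws coincide if $k=2s-1$. The curve $\Lambda_t$ above shows that $k=2s-2$ is not enough.

(b) Choose a linear functional that is injective on the atoms of both laws. By Newton's identities, the first $s$ power sums determine a multiset of $s$ numbers. So $k=s$ is enough.

Conversely, let $R$ be monic of degree $s$ with simple roots in $(0,\frac12)$, and let $\theta_i(t)$ be the roots of $R-t$. Their power sums of order below $s$ do not depend on $t$. At $t=0$, the divided difference formula gives, for some $\theta_*\in(0,\frac12)$,
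$$\frac d{dt}\sum_ih(\theta_i)=\sum_i\frac{h'(\theta_i)}{R'(\theta_i)}=\frac{h^{(s)}(\theta_*)}{(s-1)!}\ne0.$$
So $k=s-1$ is not enough.

(c) Let $a_k>0$ be the approximation error. If $\delta_k(C,C')=0$, Lemma 8(d) and moment matching give
$$I(C)-I(C')\le I(C)-I_k(C)\le2a_k.$$
By the Hahn–Banach theorem, some signed measure of norm one annihilates all polynomials of degree at most $k$ and integrates $h$ to $a_k$. Its positive and negative parts, doubled, are posterior laws that attain the gap $2a_k$. ∎

### F. Technical details for unknown marginals

**Proof of Theorem 6(a).** Enlarging $n$ to $\max(n,N)$ preserves the assumption, so let $\lambda=N/n\le1$. The assumption allows us to choose $\beta$ with
$$\sqrt{m/N}+1/\log n\ll\beta\ll\lambda.$$

*First stage.* In the first half of the sample, split the $N_y$ observations with $Y=y$ into $\lfloor N_y/2\rfloor$ disjoint pairs. Let $\hat B(g)=N^{-1}\sum g(X)g(X')$, summed over all pairs. Its mean is $B(g)$ for the weights $w(y)=\mathbb E\lfloor N_y/2\rfloor/N$. For an absolute constant $c_0>0$, these satisfy
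$$c_0\,\nu(y)\min\{1,N\nu(y)\}\le w(y)\le\nu(y).$$

Evaluate the associated bilinear form at two sign vectors. Given the values of $Y$, Hoeffding's inequality applies to it. Its conditional mean changes by at most $2/N$ when one $Y$ changes, so McDiarmid's inequality applies to that mean. The error therefore exceeds $\beta$ with probability $e^{-\Omega(N\beta^2)}$. Since $N\beta^2\gg m$, Lemma 9 applies with high probability, with $\hat\mu$ the empirical law.

On a realization, the resulting $f$ has $r\le2^{I(P)/(2\beta)}=n^{o(1)}$ values. For $0<\tau<1$, the symbols with $\nu(y)<\tau/n$ have total mass at most $\tau$. All others have $w(y)\ge c_0\tau\lambda\nu(y)$. Hence
$$e(f)\le\tau+\sqrt{7\beta/(c_0\tau\lambda)}.$$
So $e(f)\to0$, and Lemma 10 gives $\delta(P_f,C)\to0$, both in probability.

*Second stage.* Output zero if $r>n^{1/3}$. Otherwise fix an integer $d\ge2$. For each map $F:[r]\to[d]$, the quantity $I(F(f(X));Y)$ is a combination of three entropies on at most $dn$ symbols. By the Fact in Section II, the second half of the sample estimates all these quantities to within $1/d$. The failure probability is at most $3d^{\,n^{1/3}}e^{-\sqrt M}\to0$, uniformly in $P$.

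Let $\hat I_d$ be the largest estimate minus $1/d$. It is a certificate. So is $\hat I=\max_{d\le J}\hat I_d$, if $J\to\infty$ slowly enough.

Given $\varepsilon>0$, choose $d>1/\varepsilon$ and quantizations of $\xi$ and $\eta$ into $d$ cells with MI above $I(C)-\varepsilon$. Pass $f(X)$ and $Y$ through the kernels of nearly optimal couplings for $\delta(P_f,C)$, and then through these quantizers. The resulting joint law converges to that of the quantized labels.

Thus, with high probability, some randomized map from $f(X)$ to $[d]$ retains MI above $I(C)-2\varepsilon$ with $Y$. MI is convex in the channel, so some deterministic $F$ does too. Hence $\hat I\ge I(C)-4\varepsilon$ with high probability. ∎

**Proof of Theorem 6(b).** Along a subsequence, $N\ll m^{1/3}n^{2/3}$ or $N\ll n/\log n$.

In both cases each symbol $y$ receives an independent random rate $\lambda_y$, and $\nu(y)$ is proportional to $\lambda_y$. A symbol is either *revealing* or *erased*. A revealing symbol fixes the bit $\xi$ to a value chosen by a fair coin. An erased symbol leaves $\xi$ uniform.

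We observe each $y$ a $\mathrm{Poisson}(\lambda_y)$ number of times. The total rate will be $(2+o(1))N$, so these data contain $N$ independent draws from $P$ with high probability. It suffices to show that their laws under two hypotheses are at distance $o(1)$.

*Case $N\ll m^{1/3}n^{2/3}$.* Put $\lambda=N/n\to0$. A symbol is heavy, with rate one, with probability $\lambda$. Otherwise it is light, with rate $\lambda$. Encode the bit in $X$ by a random $\sigma$ as in Lemma 11, with $r=2$.

Under the first hypothesis all symbols are erased. Under the second, exactly the light symbols are revealing. These laws realize $\mathsf E_0$ and $\mathsf E_{1/2}$ in probability, and the counts have the same law under both.

A symbol seen $j$ times is light with conditional probability $q(j)\le e\lambda^{j-1}$. Also $\Pr(\text{count}=j)\,q(j)\le\lambda^j/j!$. Lemma 11 therefore applies given the counts, because
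$$\mathbb ET\le en\sum_{j\ge2}\frac{3^j\lambda^{2j-1}}{j!}=O(N^3/n^2)=o(m).$$

*Case $N\ll n/\log n$.* We may assume $N\ge\sqrt n$. Let $X=\xi$. Put $b=\log n$, $D=\lceil2e^2b\rceil$ and $a=b/D^2$. By the extremal property of Chebyshev polynomials, every polynomial $R$ of degree at most $D$ satisfies
$$|R(0)|\le\exp\!\big(2D/\sqrt{D^2-1}\big)\max_{[a,b]}|R|\le21\max_{[a,b]}|R|.$$
So there is a signed measure $\varrho$ on $[a,b]$ with $\|\varrho\|\le21$ and $\int R\,d\varrho=R(0)$ for all such $R$. Adding a common measure to its two parts, write $\varrho=\varrho_1-\varrho_0$ with masses $11$ and $10$.

Give each symbol type $i\in\{0,1\}$ and rate $t$ with probability $2N\varrho_i(dt)/(21nt)$, and rate zero otherwise. This is possible because $N\ll na$. Under hypothesis $i$, exactly the symbols of type $i$ are revealing. The total rate of each type has variance at most $2Nb=o(N^2)$. So the two hypotheses realize $\mathsf E_{11/21}$ and $\mathsf E_{10/21}$ in probability.

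Groups of size at most one have the same law for revealing and erased symbols. The two laws of the data at one symbol are therefore at distance at most
$$\frac{4N}{21n}\sum_{j\ge2}\frac1{j!}\left|\int e^{-t}t^{j-1}\,d\varrho(t)\right|\le\frac{4N}n\sum_{i>D}\frac{(2b)^i}{i!}\le\frac{4N}ne^{-D}.$$
For the first inequality, expand $e^{-t}$ and use that the moments of $\varrho$ of orders $1,\dots,D$ vanish. Summing over the $n$ symbols gives distance at most $4Ne^{-D}\to0$. ∎

### G. Additional details

**Proof of Corollary 7.** *Compactness.* We first show that every sequence of tables in either class has a subsequence that realizes a copula. In (a) this is Proposition 5(a), and the limit lies in the same family.

In (b), let $\omega_z$ be the mixture weights. Let $A_z(x)$ and $B_z(y)$ be the posterior probabilities of component $z$ given $x$ and given $y$. Then
$$\frac{dP}{d(\mu\otimes\nu)}=\sum_zp_z,\qquad p_z=A_zB_z/\omega_z.$$
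Pass to a subsequence along which the laws of $A(X)$ and $B(Y)$ converge on the simplex.

The terms whose weight has a positive limit are bounded and converge under optimal couplings. The other terms have norm $\omega_z\to0$ and satisfy
$$\mathbb E_{\mu\otimes\nu}[p_z\log(1+p_z)]\le\omega_z\log(1+1/\omega_z)\to0.$$
This gives convergence in $\delta$. The function $\psi(t)=t\log(1+t)$ satisfies $\psi(\sum_zp_z)\le r\sum_z\psi(p_z)$. So the MI integrands are uniformly integrable, and the MI converges too.

*Upper bounds.* Suppose that no constant multiple of the stated threshold suffices. Then estimation fails along a sequence on which $N$ divided by the threshold tends to infinity. Pad the alphabets slowly so that $m,n\to\infty$ and the ratio still diverges. By compactness, the estimators of Theorems 2 and 6 are uniformly consistent on the respective classes. This is a contradiction.

*Lower bounds.* Suppose that estimation succeeds along a sequence on which the ratio tends to zero. At least one sample is needed, so $n\to\infty$, and we may assume $N\to\infty$. Pass to a subsequence on which one term of the threshold dominates. If it is the term containing $m$, then $m\to\infty$.

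For the term $\sqrt{mn}$, use the proof of Theorem 1(c) with $r=2$, comparing a shared fair bit with independence. For the term $n^{1-1/(2s-1)}$, use the proof of Theorem 1(b) with $X=\xi$, $k=2s-2$ and two laws on the curve $\Lambda_t$ with different MI. For part (b), use the two cases of Theorem 6(b), whose MI gaps are at least $(\log2)/21>0.02$.

In each case the random tables lie in the stated class, the two sample laws are at distance $o(1)$, and the limiting MI values differ by more than $2\varepsilon$. No estimator can then succeed with probability $2/3$ under both. ∎
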